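\documentclass[12pt]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defi}{Definition}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\bF}{\overline F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp prophet inequalities for optimal multiple stopping with i.i.d.\ waiting times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The holder of $n$ exercise rights has to wait for a random time after each exercise. We determine how much more can be earned by a prophet who knows all waiting times in advance. The waiting times are positive, i.i.d.\ and independent of the reward, which is an arbitrary non-negative right-continuous process with integrable supremum. For every $n$ and every waiting time distribution we give a formula for the best constant in the inequality between the two values. Its supremum over all distributions is $4\log n-3\log\log n+O(1)$. If the rewards are independent offers at finitely many dates and the prophet foresees these as well, the best constant grows by exactly one. The proofs rest on a principle that reduces such comparisons to a one-parameter family of deterministic rewards. For independent waiting times with different distributions the ratio can be of order $n$.
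\end{abstract}

\section{Introduction}

This paper determines what advance knowledge of random waiting times is worth in optimal multiple stopping. The holder of a swing option, or a firm that can run only one project at a time, has $n$ rights and must wait for a time $\delta_i$ after using the $i$-th of them. For a reward process $Y$ her problem is to
\[
\text{maximize }\ \E\bigl(Y(\tau_1)+\dots+Y(\tau_n)\bigr)\ \text{ subject to }\ \tau_i+\delta_i\le\tau_{i+1}.
\]
Constant waiting times are treated in \cite{CT} and \cite{CD}. Christensen, Irle and J\"urgens \cite{CIJ} admitted random ones and pointed out that the filtration must then specify what is known about them. In their general model, $\delta_i$ is learned when it has elapsed. In their house-selling example, all $\delta_i$ are added to the filtration at time $0$. We denote the corresponding values by $V_n$ and $V_n^*$ and speak of the \emph{holder} and the \emph{prophet}. The holder's problem has since been solved for particular dynamics, see \cite{CL} and \cite{LYZ}. The two values differ in general, even in the house-selling example, and we ask how far apart they can be.

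Let the $\delta_i$ be positive, i.i.d.\ with tail function $\bF(x)=\PP(\delta_1>x)$, and independent of the market. Our main result is that
\[
V_n^*\le C_n(F)\,V_n,\qquad C_n(F)=\E\max_{1\le k\le n}\sum_{i=1}^k\bF(\delta_i+\dots+\delta_{k-1}),
\]
for every non-negative right-continuous reward process with integrable supremum. The constant is the best possible one for each $F$ and each $n$. Moreover
\[
\sup_F C_n(F)=4\log n-3\log\log n+O(1).
\]
No Markov property and no independence is required of the rewards. The model is set up in Section \ref{sec:model}, and these results are stated in Section \ref{sec:prophet}.

The classical prophet inequality \cite{KS} concerns one right and independent offers, and has the constant $2$; see \cite{HK} for a survey and \cite{JMZ} for several rights without waiting times. Waiting times occur in the literature on reusable resources. There a factor $2$ is known when the number of uses is unlimited and the benchmark does \emph{not} foresee the durations, see \cite{RST} and \cite{FNS}. For online matching, an example in \cite[Appendix H.1]{GIU} shows that the ratio is unbounded if the benchmark does foresee them. We are not aware of an earlier sharp constant for such a benchmark. In Subsection \ref{sec:independent} we combine both kinds of foresight. For independent offers at finitely many dates, the best constant against a prophet who knows everything is $1+C_n(F)$. It equals $2$ for $n=1$, and it equals $2$ for every $n$ if the waiting time is constant.

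Our main tool is the reduction principle of Section \ref{sec:reduction}. It applies to any competitor whose waiting times and additional information are independent of the market. It says that his largest relative advantage over the holder is already found on one family of deterministic rewards. The proof splits the holder's value into the marginal values of her rights and writes each of them as a potential. Marginal values underlie the dual methods of \cite{MH} and \cite{Ben}, and their supermartingale property appears for a L\'evy model in \cite[Proposition 2.2]{LYZ}. Potentials are used for exponential waiting times in \cite{CL}. The new step is the identity of Lemma \ref{lem:identity}, which turns these facts into a comparison without loss.

In Section \ref{sec:second} we let the waiting times depend on the market, as in the second model of \cite{CIJ}. The universal bound persists if they are driven by i.i.d.\ marks and a later exercise never leads to an earlier release. Section \ref{sec:examples} contains examples. The last of them shows that a common distribution of the waiting times is needed for a logarithmic bound.

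\section{The model and basic properties}\label{sec:model}

The market is described by a probability space $(\Omega,\F,\PP)$ with a filtration $\mathfrak F=(\F_t)_{t\ge0}$ satisfying the usual conditions. A \emph{reward process} is an adapted, non-negative, right-continuous process $Y$ with $\E\sup_tY(t)<\infty$. As in \cite{CL} we put $Y(\infty)=0$, so that $\tau_i=\infty$ means giving up a right.

A second space $(\Omega',\F',\PP')$ carries i.i.d.\ random variables $\delta_1,\delta_2,\dots$ with values in $(0,\infty)$ and distribution function $F$. We write $\bF=1-F$, so $\bF(0)=1$. We work on the product space, whose measure is again denoted by $\PP$. Integration over $\Omega'$ alone is denoted by $\E'$. Adding null sets to the filtrations below would not change any value, and we do not add them. Some proofs are postponed to the appendix.

\subsection{Strategies and information}

The holder's strategies are those introduced in \cite{CIJ}.

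\begin{defi}\label{def:holder}
A \emph{strategy of the holder} is a vector $(\tau_1,\dots,\tau_n)$ of $[0,\infty]$-valued times with $\tau_i+\delta_i\le\tau_{i+1}$ and the following property. Each $\tau_i$ is a stopping time of the smallest right-continuous filtration that contains $\mathfrak F$ and makes $\tau_1+\delta_1,\dots,\tau_{i-1}+\delta_{i-1}$ stopping times. The supremum of $\E\sum_iY(\tau_i)$ over these strategies is $V_n(Y)$.
\end{defi}

We compare the holder with agents who may have other information and other waiting times.

\begin{defi}
A \emph{competitor} $\mathcal C$ consists of $\sigma$-algebras $\mathcal H_1\subseteq\dots\subseteq\mathcal H_n\subseteq\F'$ and random variables $\eta_1,\dots,\eta_{n-1}$ with values in $[0,\infty)$, where $\eta_i$ is $\mathcal H_{i+1}$-measurable. His strategies are the vectors $(\tau_1,\dots,\tau_n)$ such that $\tau_i+\eta_i\le\tau_{i+1}$ and $\tau_i$ is a stopping time of
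\[
\mathfrak G^i=\Bigl(\bigcap_{u>t}\F_u\otimes\mathcal H_i\Bigr)_{t\ge0}.
\]
His value is denoted by $V_n^{\mathcal C}(Y)$. The \emph{prophet} is the competitor with $\eta_i=\delta_i$ and $\mathcal H_i=\sigma(\delta_1,\dots,\delta_{n-1})$ for all $i$. His value is $V_n^*(Y)$.
\end{defi}

If $\tau_i$ is a $\mathfrak G^i$-stopping time, then $\tau_i(\cdot,\omega')$ is an $\mathfrak F$-stopping time for each $\omega'$, and $\tau_i(\omega,\cdot)$ is $\mathcal H_i$-measurable for each $\omega$. Conversely, every $\mathcal H_i$-measurable time is a $\mathfrak G^i$-stopping time.

By induction on $i$, a strategy of the holder is also a strategy of the competitor with $\eta_i=\delta_i$ and $\mathcal H_i=\sigma(\delta_1,\dots,\delta_{i-1})$. In particular, the holder's time $\tau_i$ is independent of $\delta_i$. Since each right earns the prophet at most $V_1(Y)$, we have the trivial bounds
\begin{equation}\label{eq:trivial}
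V_n(Y)\le V_n^*(Y)\le nV_n(Y).
\end{equation}

\begin{remark}
The first inequality can be strict in the house-selling problem of \cite[Section 4.1]{CIJ}, where the two filtrations are treated as interchangeable. Let $n=2$, let $\delta_1$ be integer-valued, and let $Y(k)=\alpha^kX_k$ with $\alpha\in(0,1)$ and i.i.d.\ standard exponential offers. With $v(d)=\sup_\tau\E\,\alpha^\tau(X_\tau+d)$, backward induction gives
\[
V_2=v\bigl(v(0)\,\E\alpha^{\delta_1}\bigr),\qquad V_2^*=\E\,v\bigl(v(0)\alpha^{\delta_1}\bigr).
\]
For $0\le d\le\alpha/(1-\alpha)$, the Bellman equation $v=\E\max\{X_0+d,\alpha v\}$ reads $d=\alpha v+\log((1-\alpha)v)$. So $v$ is strictly convex on this interval, which contains $v(0)\alpha^{\delta_1}$. Hence $V_2<V_2^*$ unless $\delta_1$ is constant.
\end{remark}

\subsection{Formulation of the comparison problem}

For a given competitor we look for the smallest $\Gamma$ such that $V_n^{\mathcal C}(Y)\le\Gamma\,V_n(Y)$ for all reward processes. The following rewards will turn out to be extremal.

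\begin{defi}
The \emph{deadline reward} with deadline $s>0$ is the deterministic right-continuous function
\[
y_s(t)=\PP(\delta_1\ge s-t)\,1_{\{t<s\}}.
\]
\end{defi}

It pays the probability that the waiting period started at $t$ lasts until the deadline.

\begin{proposition}\label{prop:deadline}
$V_n(y_s)=1$ for all $n$ and $s$.
\end{proposition}

\begin{proof}
For a strategy of the holder, independence gives $\E y_s(\tau_i)=\PP(\tau_i<s\le\tau_i+\delta_i)$. These events are disjoint, so $V_n(y_s)\le1$. Equality holds because $y_s(t)\to1$ as $t\uparrow s$.
\end{proof}

\section{Reduction to deterministic rewards}\label{sec:reduction}

We first restrict the exercises to a finite set $T\subset[0,\infty)$. Let $t^+$ be the successor of $t$ in $T\cup\{\infty\}$, and let $[x]_T$ be the least element of $T\cup\{\infty\}$ that is at least $x$. Processes on $T$ are set to $0$ at $\infty$, and sums over $s$ run through $T$.

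With a view to Section \ref{sec:second} we write $R(t,z)=t+z$ for the release time, and
\[
q(t,s)=\PP'\bigl(R(t,\delta_1)>s\bigr),\qquad t\le s.
\]
At present $q(t,s)=\bF(s-t)$. The first three lemmas use only that $R(t,z)\ge t$ is a stopping time, jointly measurable in $(\omega,z)$ and non-decreasing in $t$.

For an integrable adapted process $D$ on $T$ put $a_D(s)=D(s)-\E(D(s^+)|\F_s)$. Then $D(\sigma)=\E(\sum_{s\ge\sigma}a_D(s)|\F_\sigma)$ for every stopping time $\sigma$ with values in $T\cup\{\infty\}$. We call $D$ a \emph{potential} if $a_D\ge0$, that is, if $D$ is a non-negative supermartingale. The effect of one waiting period is described by the operator
\begin{equation}\label{eq:P}
PD(t):=\E\bigl(D([R(t,\delta_1)]_T)\,\big|\,\F_t\bigr)=\E\Bigl(\sum_{s\ge t}\bigl(1-q(t,s)\bigr)a_D(s)\,\Big|\,\F_t\Bigr).
\end{equation}
The weight $(1-q(t,s))1_{\{t\le s\}}$ is non-increasing in $t$. Therefore $P$ maps potentials to potentials.

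Define $Z_0=0$ and, for $k\ge1$,
\[
G_k=Y+PZ_{k-1},\qquad Z_k(t)=\max\bigl\{G_k(t),\,\E(Z_k(t^+)|\F_t)\bigr\},\qquad v_k=\E Z_k(\min T).
\]
Thus $Z_k$ is the smallest supermartingale on $T$ that dominates $G_k$. This is the usual recursion for multiple stopping, compare \cite[Section 3]{CIJ}.

\begin{lemma}\label{lem:attain}
The holder has a strategy with values in $T\cup\{\infty\}$ and expected reward $v_n$.
\end{lemma}

\begin{proof}
See \ref{app:attain}.
\end{proof}

\begin{lemma}\label{lem:marginal}
For $k\ge1$ the marginal value $D_k:=Z_k-Z_{k-1}$ is a potential, and $D_{k+1}\le PD_k$.
\end{lemma}

\begin{proof}
$D_1=Z_1$ is a potential. Suppose that $D_k$ is one. Then so is $PD_k$, and $G_{k+1}=G_k+PD_k$. The supermartingale $Z_k+PD_k$ dominates $G_{k+1}$, which gives $D_{k+1}\le PD_k$.

On the event $\{Z_k(t)=G_k(t)\}$ we have $Z_{k+1}(t)\ge G_{k+1}(t)=Z_k(t)+PD_k(t)$, and hence
\[
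D_{k+1}(t)\ge PD_k(t)\ge\E(PD_k(t^+)|\F_t)\ge\E(D_{k+1}(t^+)|\F_t).
\]
On its complement $a_{Z_k}(t)=0$, so $a_{D_{k+1}}(t)=a_{Z_{k+1}}(t)\ge0$.
\end{proof}

The next lemma bounds the reward of arbitrary exercise times in terms of the holder's marginal values. No constraint between the times is assumed.

\begin{lemma}\label{lem:identity}
Let $\tau_1,\dots,\tau_n$ be random variables with values in $T\cup\{\infty\}$ that are $\mathfrak F$-stopping times for each fixed $\omega'$. Put
\[
\Phi_m(s)=\sum_{i<m}q(\tau_i,s)1_{\{\tau_i\le s\}}+1_{\{\tau_m\le s\}},\qquad 1\le m\le n,\ s\in T.
\]
Then
\begin{equation}\label{eq:identity}
\E\sum_{i=1}^n\bigl(Z_{n+1-i}-PZ_{n-i}\bigr)(\tau_i)=\sum_{m=1}^n\sum_s\E\bigl(a_{D_{n+1-m}}(s)\,\Phi_m(s)\bigr).
\end{equation}
If $\E'\Phi_m(s)\le\gamma$ for all $\omega$, $m$ and $s$, then $\E\sum_iY(\tau_i)\le\gamma\,v_n$.
\end{lemma}

\begin{proof}
We have
\[
Z_{n+1-i}-PZ_{n-i}=D_{n+1-i}+\sum_{m=i+1}^n\bigl(D_{n+1-m}-PD_{n+1-m}\bigr).
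\]
For each of the processes $D=D_k$, conditioning on $\omega'$ and using \eqref{eq:P} gives
\[
\E D(\tau_i)=\E\sum_s1_{\{\tau_i\le s\}}a_D(s),\qquad
\E(D-PD)(\tau_i)=\E\sum_sq(\tau_i,s)1_{\{\tau_i\le s\}}a_D(s).
\]
Collecting the terms that contain $D_{n+1-m}$ proves \eqref{eq:identity}.

The left side of \eqref{eq:identity} is at least $\E\sum_iY(\tau_i)$, because $Z_k\ge G_k$. On the right side the weights $a_{D_k}(s)$ do not depend on $\omega'$. They are non-negative by Lemma \ref{lem:marginal}, and their expectations add up to $v_n$.
\end{proof}

\begin{lemma}\label{lem:approx}
The value of a competitor is the supremum over those of his strategies that take values in $T\cup\{\infty\}$ for some finite set $T$.
\end{lemma}

\begin{proof}
See \ref{app:approx}.
\end{proof}

We can now prove the reduction principle.

\begin{theorem}\label{thm:reduction}
For a competitor $\mathcal C$ let $\Gamma=\sup_{s>0}V_n^{\mathcal C}(y_s)$. Then
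\[
V_n^{\mathcal C}(Y)\le\Gamma\,V_n(Y)
\]
for every reward process $Y$, and no smaller constant has this property.
\end{theorem}

\begin{proof}
Take a strategy of $\mathcal C$ with values in $T\cup\{\infty\}$, and fix $\omega$, $m$ and $s$. Put
\[
t_i=\tau_i(\omega,\cdot)\ \ (i<m),\qquad t_m=\max\{\tau_m(\omega,\cdot),s\},\qquad t_i=\infty\ \ (i>m).
\]
This is again a strategy of $\mathcal C$. As $\eps\downarrow0$ we have $y_{s+\eps}(t)\to\bF(s-t)1_{\{t\le s\}}$ for every $t$. Since $\bF(0)=1$, it follows that
\[
\E'\Phi_m(s)=\lim_{\eps\downarrow0}\E'\sum_{i=1}^ny_{s+\eps}(t_i)\le\Gamma.
\]
Lemmas \ref{lem:identity} and \ref{lem:attain} give $\E\sum_iY(\tau_i)\le\Gamma v_n\le\Gamma V_n(Y)$, and Lemma \ref{lem:approx} yields the inequality. By Proposition \ref{prop:deadline} the constant cannot be lowered.
\end{proof}

\section{The prophet inequality}\label{sec:prophet}

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. An empty sum is $0$ and an empty minimum is $1$. We define
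\[
W_k=\sum_{i=1}^k\bF(\delta_i+\dots+\delta_{k-1}),\qquad C_n(F)=\E\max_{k\le n}W_k,
\]
\[
K_n=\E\max_{k\le n}\sum_{i=1}^k\min\{U_i,\dots,U_{k-1}\}.
\]
For example, $C_1(F)=K_1=1$, and $C_2(F)=K_2=3/2$ for continuous $F$. The following is our main result.

\begin{theorem}\label{thm:main}
Let the waiting times be positive, i.i.d.\ with distribution function $F$, and independent of the market.
\begin{enumerate}[(i)]
\item For every reward process $Y$,
\[
V_n^*(Y)\le C_n(F)\,V_n(Y).
\]
For each $n$ and each $F$ the constant is the best possible one, even among deterministic rewards.
\item $\sup_FC_n(F)=K_n$ for every $n$.
\item $K_n=4\log n-3\log\log n+O(1)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{thm:reduction} we have to show that $\sup_sV_n^*(y_s)=C_n(F)$. For a strategy of the prophet let $k$ be the last index with $\tau_k<s$. If there is none, he earns nothing. Otherwise $s-\tau_i>\delta_i+\dots+\delta_{k-1}$ for $i\le k$, so $\sum_iy_s(\tau_i)\le W_k$.

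Conversely, let $\kappa$ be the first index at which $W_1,\dots,W_n$ attain their maximum. On the event $\{\delta_1+\dots+\delta_{n-1}\le s-\eps\}$ put
\[
\tau_i=s-\eps-(\delta_i+\dots+\delta_{\kappa-1}),\qquad i\le\kappa,
\]
and put $\tau_i=\infty$ in all other cases. As $s\to\infty$ and $\eps\downarrow0$, the expected reward tends to $\E W_\kappa$.

(ii) We may take $\delta_j=F^{-1}(1-U_j)$, with $F^{-1}$ the quantile function. Then $\bF(\delta_j)\le U_j$. Hence $\bF(\delta_i+\dots+\delta_{k-1})\le\min\{U_i,\dots,U_{k-1}\}$, and $C_n(F)\le K_n$. For $\delta_j=(1-U_j)^p$ we have $\bF(x)=(1-x^{1/p})^+$, so that
\[
\bF(\delta_i+\dots+\delta_{k-1})=\Bigl(1-\Bigl(\sum_{j=i}^{k-1}(1-U_j)^p\Bigr)^{1/p}\Bigr)^+\longrightarrow\min\{U_i,\dots,U_{k-1}\}
\]
as $p\to\infty$. Bounded convergence completes the proof of (ii).

(iii) See \ref{app:asymptotics}.
\end{proof}

\begin{remark}
For $k=n$ alone, the sum in the definition of $K_n$ is asymptotic to $\log n$ in probability \cite{Gre}. The factor $4$ arises because the prophet can spend rights early in order to meet the deadline with a favourable stretch of waiting times.
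\end{remark}

\begin{corollary}
Let $\underline\delta$ be the left endpoint of the support of $F$. Then $C_n(F)\uparrow\sum_{j\ge0}\bF(j\underline\delta)$. Thus $V_n^*(Y)/V_n(Y)$ is bounded uniformly in $n$ and $Y$ if and only if $\underline\delta>0$ and $\E\delta_1<\infty$.
\end{corollary}

\begin{proof}
Each $W_k$ is at most the stated sum. For every $\eps>0$ the sequence $(\delta_i)$ a.s.\ contains arbitrarily long runs of values below $\underline\delta+\eps$. Since $\bF$ is right-continuous, $\sup_kW_k$ equals the sum a.s.
\end{proof}

\subsection{The case of independent offers}\label{sec:independent}

Now let $T$ be finite, let the offers $Y(t)$, $t\in T$, be independent, non-negative and integrable, and let $\mathfrak F$ be generated by them. Exercises are restricted to $T\cup\{\infty\}$, and the holder's value is denoted by $V_n^T$. A prophet who knows the offers as well as the waiting times earns
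\[
M_n^T=\E\max\Bigl\{\sum_{i=1}^nY(t_i);\ t_i\in T\cup\{\infty\},\ t_i+\delta_i\le t_{i+1}\Bigr\}.
\]

\begin{theorem}
In this situation
\[
M_n^T\le\bigl(1+C_n(F)\bigr)V_n^T.
\]
For each $n$ and $F$ this is the best constant that is valid for all finite $T$ and all independent offers. For a constant waiting time it equals $2$.
\end{theorem}

\begin{proof}
As in \cite{SC}, we split each offer into a threshold and an excess. Since $\delta_1>0$ and the offers are independent, induction shows that $PZ_{k-1}(t)$ is deterministic and $Z_k(t)$ is a function of $Y(t)$. With $p_k(t)=\E Z_k(t^+)-PZ_{k-1}(t)$ and $p_k(\infty)=0$ we have
\[
Z_k(t)=\E Z_k(t^+)+\bigl(Y(t)-p_k(t)\bigr)^+,\qquad\text{so}\qquad\sum_{t\in T}\E\bigl(Y(t)-p_n(t)\bigr)^+=v_n.
\]
By Lemma \ref{lem:marginal}, $p_{k+1}(t)-p_k(t)=\E D_{k+1}(t^+)-PD_k(t)\le0$.

Fix the waiting times and admissible dates $t_1,\dots,t_n$. The finite ones among these dates are distinct, so
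\begin{equation}\label{eq:split}
\sum_{i=1}^nY(t_i)\le\sum_{i=1}^np_{n+1-i}(t_i)+\sum_{t\in T}\bigl(Y(t)-p_n(t)\bigr)^+.
\end{equation}
We apply \eqref{eq:identity} to the constant times $t_i$. If $k\le m$ is the last index with $t_k\le s$, then $\Phi_m(s)\le W_k$. If there is no such index, then $\Phi_m(s)=0$. Since $p_k(t)\le\E(Z_k-PZ_{k-1})(t)$, the first sum on the right of \eqref{eq:split} is at most $v_n\max_{k\le n}W_k$. Maximizing over the dates and taking expectations gives $M_n^T\le(C_n(F)+1)v_n$. By Lemma \ref{lem:attain}, $v_n\le V_n^T$.

For sharpness let $T=\{0,h,2h,\dots,s\}$ and $Y(t)=\bF(s-t)$ for $t<s$. Let $Y(s)$ equal $1/\eps$ with probability $\eps$ and $0$ otherwise. Given a strategy of the holder, let $A$ be the union of the disjoint events $\{\tau_i<s<\tau_i+\delta_i\}$. The offers before $s$ earn her $\PP(A)$ on average. The last offer is available only on $A^c$, which is independent of $Y(s)$. Hence $V_n^T\le1$.

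The prophet takes $Y(s)$ if it is positive. Otherwise he chooses $t_\kappa=s-h$ and $t_i=t_{i+1}-h\lceil\delta_i/h\rceil$ for $i<\kappa$, provided that $t_1\ge0$. Here $\kappa$ is as in the proof of Theorem \ref{thm:main}. Then $s-t_i\le\delta_i+\dots+\delta_{\kappa-1}+nh$. So $\liminf M_n^T\ge1+C_n(F)$ as $s\to\infty$ and $h,\eps\downarrow0$.

Finally, for a constant waiting time all $W_k$ equal $1$.
\end{proof}

\section{A second model with market-dependent waiting times}\label{sec:second}

In the employee option of \cite[Section 5]{CIJ}, a new exercise is permitted once the liquid assets of the company have passed a certain level. If the levels are random, one can again ask what it is worth to know them. To cover such cases we now regard the i.i.d.\ variables $\delta_i$ as marks and impose the constraint
\[
R(\tau_i,\delta_i)\le\tau_{i+1}.
\]
Here $R(t,z)=R(t,z,\omega)\in[t,\infty]$ is assumed to be non-decreasing and right-continuous in $t$, with $R(\infty,z)=\infty$ and
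\[
\{(\omega,z);\ R(t,z,\omega)<s\}\in\F_s\otimes\mathcal B((0,\infty))\qquad\text{for all }s,t.
\]
An example is $R(t,z)=\inf\{u\ge t;\ X(u)>z\}$ for an adapted right-continuous process $X$.

The holder's strategies are defined as in Definition \ref{def:holder}, with $R(\tau_i,\delta_i)$ in place of $\tau_i+\delta_i$. The prophet knows all marks at time $0$ and observes the market as it unfolds. We keep the notation $V_n$ and $V_n^*$.

\begin{theorem}
In this model $V_n^*(Y)\le K_nV_n(Y)$ for every reward process $Y$. No smaller constant is valid for all $R$ and $F$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:attain}--\ref{lem:identity} apply unchanged, and Lemma \ref{lem:approx} holds for the prophet, see \ref{app:approx}. So it suffices to show $\E'\Phi_m(s)\le K_n$ for his strategies with values in $T\cup\{\infty\}$. Fix $\omega$ and $s$, and put
\[
\varphi(z)=\max\{q(t,s);\ t\in T,\ R(t,z)\le s\},
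\]
with $\varphi(z)=0$ if the set is empty. Let $u\in(0,1]$. If $\varphi(z)\ge u$, then $R(t_u,z)\le s$, where $t_u$ is the first date with $q(t_u,s)\ge u$. Hence $\PP'(\varphi(\delta_1)\ge u)\le1-u$. The i.i.d.\ variables $\varphi(\delta_j)$ are therefore stochastically smaller than the $U_j$.

Let $k\le m$ be the last index with $\tau_k\le s$; if there is none, $\Phi_m(s)=0$. For $i\le j<k$ we have $R(\tau_j,\delta_j)\le s$, and so $q(\tau_i,s)\le q(\tau_j,s)\le\varphi(\delta_j)$. It follows that
\[
\Phi_m(s)\le\max_{k\le n}\sum_{i=1}^k\min\{\varphi(\delta_i),\dots,\varphi(\delta_{k-1})\}.
\]
The right side is non-decreasing in each $\varphi(\delta_j)$, so its expectation is at most $K_n$. Sharpness follows from Theorem \ref{thm:main} with $R(t,z)=t+z$.
\end{proof}

\section{Examples}\label{sec:examples}

We return to the constraint $\tau_i+\delta_i\le\tau_{i+1}$.

\subsection{Example: Exponential waiting times}

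Let $\bF(x)=e^{-x}$, which up to scaling is the case studied in \cite{CL}. Then
\[
C_n(F)\sim\frac{\log n}{\log\log n}.
\]
Indeed, $W_k-1$ is stochastically smaller than the sum of $e^{-x}$ over the points $x$ of a unit rate Poisson process on $(0,\infty)$. For $\theta>0$ this gives
\[
\log\E e^{\theta(W_k-1)}\le\int_0^\infty\bigl(e^{\theta e^{-x}}-1\bigr)dx\le e^\theta .
\]
Hence $C_n(F)\le1+(\log n+e^\theta)/\theta$, and we choose $e^\theta=\log n/\log\log n$.

For the lower bound let $m=\lfloor(1-\eps)\log n/\log\log n\rfloor$. A block of $m$ waiting times has sum at most $\eps$ with probability at least $e^{-\eps}\eps^m/m!=n^{-1+\eps+o(1)}$. With probability tending to one this happens for one of $\lfloor(n-1)/m\rfloor$ disjoint blocks, and then $\max_{k\le n}W_k\ge me^{-\eps}$.

Theorem \ref{thm:reduction} also bounds the error made by replacing a constant waiting time by an exponential one with the same mean. For the two values of the holder, all $n$ and all reward processes,
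\[
(1-e^{-1})\,V_n^{\mathrm{const}}(Y)\le V_n^{\mathrm{exp}}(Y)\le2\,V_n^{\mathrm{const}}(Y).
\]
For the first inequality the deadline reward is $e^{t-s}1_{\{t<s\}}$, from which exercises at least one time unit apart collect at most $\sum_{j\ge0}e^{-j}$. For the second it is $1_{[s-1,s)}$. After the first exercise in this interval, the expected number of further exercises in it is at most $1$.

\subsection{Example: Limited foresight}

Suppose that the next $\ell\ge1$ waiting times are announced in advance. This is the competitor with $\eta_i=\delta_i$ and $\mathcal H_i=\sigma(\delta_1,\dots,\delta_{i+\ell-1})$. For all $n$, $F$ and $Y$,
\[
V_n^{\mathcal C}(Y)\le(\ell+1)\,V_n(Y).
\]
To see this, note that $\E y_s(\tau_i)=\PP(\tau_i<s\le\tau_i+\delta_{i+\ell})$. If this event occurs for the index $i$, then $\tau_j\ge s$ for $j>i+\ell$. So at most $\ell+1$ of the events occur, and Theorem \ref{thm:reduction} applies.

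If $\underline\delta=0$, no smaller constant works for all $n$. The competitor can exercise as early as possible until he reaches an index $i$ with $\delta_i+\dots+\delta_{i+\ell-1}\le\eps$. He postpones this exercise to $s-2\eps$ and then continues as early as possible. Letting $s\to\infty$ and then $n\to\infty$, he earns at least $(\ell+1)\PP(\delta_1\ge2\eps)$ from $y_s$ in the limit.

\subsection{Example: Waiting times with different distributions}

Without a common distribution, the trivial bound \eqref{eq:trivial} has the right order.

\begin{proposition}
For every $n$ there are independent positive waiting times and a deterministic reward process with $V_n\le3$ and $V_n^*\ge(n+1)/2$.
\end{proposition}

\begin{proof}
Let $B_1,\dots,B_n$ be independent and uniform on $\{0,1\}$, let $\eps=2^{-n}$, and let $\delta_k=2^{-k}(1+\eps B_k)$. Put
\[
s_k=1-2^{1-k},\qquad e_k=\eps(1-2^{-k}),\qquad I_k=[s_k+e_k,\,s_k+\eps),
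\]
and let $Y$ be the indicator of $I_1\cup\dots\cup I_n\subset[0,1)$. In terms of the delays $d_k=\tau_k-s_k$, the constraints are $d_1\ge0$ and $d_{k+1}\ge d_k+\eps2^{-k}B_k$.

The prophet takes $d_k=e_k-\eps2^{-k}B_k\in\{e_{k-1},e_k\}$ for $k<n$, and $d_n=e_n$. This is admissible and earns $(n+1)/2$ on average.

Now consider the holder. Since $\tau_k\ge s_k$, she cannot have $\tau_k\in I_j$ with $j<k$. If $\tau_k\in I_j$ with $j>k$, then $\tau_k+\delta_k\ge1$, so this happens at most once. If $\tau_k\in I_k$ and $B_k=1$, then $d_j\ge\eps$ and $\tau_j\notin I_j$ for all $j>k$. The events $\{\tau_k\in I_k,B_k=1\}$ are therefore disjoint. As $B_k$ is independent of $\tau_k$, we get $\sum_k\PP(\tau_k\in I_k)\le2$. Hence $V_n\le3$.
\end{proof}

\appendix
\section{Appendix: Remaining proofs}

\subsection{Proof of Lemma \ref{lem:attain}}\label{app:attain}

Put $\rho_0=0$. Let $\tau_i$ be the first $t\in T$ with $t\ge\rho_{i-1}$ and $Z_{n+1-i}(t)=G_{n+1-i}(t)$, or $\infty$ if there is none, and put $\rho_i=R(\tau_i,\delta_i)$. This is a strategy of the holder. For fixed $\omega'$, both $[\rho_{i-1}]_T$ and $\tau_i$ are $\mathfrak F$-stopping times, and $Z_{n+1-i}$ is a martingale between them. Hence
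\[
\E Z_{n+1-i}([\rho_{i-1}]_T)=\E Y(\tau_i)+\E\,PZ_{n-i}(\tau_i)=\E Y(\tau_i)+\E Z_{n-i}([\rho_i]_T).
\]
The last step holds because $\tau_i$ depends on $\omega'$ only through $\delta_1,\dots,\delta_{i-1}$. Summing over $i$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:approx}}\label{app:approx}

Let $T_j=2^{-j}\N_0\cap[0,j]$. Given a strategy, put
\[
\tau_1^j=[\tau_1]_{T_j},\qquad\tau_{i+1}^j=\bigl[\max\{\tau_{i+1},\tau_i^j+\eta_i\}\bigr]_{T_j}.
\]
This is a strategy of the same competitor. By induction on $i$, $\tau_i^j$ converges to $\tau_i$ from the right as $j\to\infty$. Right-continuity of $Y$ and dominated convergence give the assertion. In the model of Section \ref{sec:second} we replace $\tau_i^j+\eta_i$ by $R(\tau_i^j,\delta_i)$ and use the right-continuity of $R$.

\subsection{Proof of Theorem \ref{thm:main}(iii)}\label{app:asymptotics}

Write $\Sigma_j=\sum_{i=1}^j\min\{U_i,\dots,U_j\}$, so that $K_n=1+\E\max_{0\le j<n}\Sigma_j$. We represent these sums by a family of dependent compound Poisson processes. We then adapt the moment method with barriers from the theory of branching random walks, see \cite{ABR} and \cite{Aid}. The case distinction in Step 3 follows the idea of \cite[Lemma 3.3]{Aid}. Throughout, $\lambda$ is a sufficiently large integer, and $C$ denotes absolute constants that may change from line to line.

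\paragraph{Step 1: Poisson representation.}
Take a unit rate Poisson process on $\R\times(0,\infty)$, and call the two coordinates of a point its position and its height. For $y<x$ let $h(y,x)$ be the least height of a point with position in $(y,x]$. For $r\ge0$ put
\[
S_x(r)=\int_{-\infty}^xh(y,x)1_{\{1<h(y,x)\le e^r\}}\,dy,\qquad L_x(r)=\int_{-\infty}^x1_{\{h(y,x)>e^r\}}\,dy.
\]
Then $L_x(r)=\int_{(r,\infty)}e^{-u}\,dS_x(u)$, and Fubini's theorem gives
\begin{equation}\label{eq:A}
A_x(r):=S_x(r)+e^rL_x(r)=\int_r^\infty e^{r-u}S_x(u)\,du.
\end{equation}

For fixed $x$, the values of $y\mapsto h(y,x)$ form a Poisson process with intensity $dt/t$. Given these, the values are taken on intervals of independent lengths, and the length for the value $t$ is exponential with mean $1/t$. This is the standard description of an extremal process, see \cite[Section 4.3]{Res}. Hence $S_x$ is a compound Poisson process with rate $1$ and standard exponential jumps. We omit the index $x$ when only the law matters.

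For every measurable set $B$ of paths on $[0,r]$,
\begin{equation}\label{eq:union}
\PP\bigl(S_x|_{[0,r]}\in B\text{ for some }x\in[0,1]\bigr)\le(1+e^r)\,\PP\bigl(S|_{[0,r]}\in B\bigr).
\end{equation}
To see this, keep only the points of height at most $e^r$. On $[0,r]$ we have $S_x=S_p$, where $p\le x$ is the last position of such a point. For fixed $x$, this point has a uniform height and an independent Poisson process to its left. By the Mecke formula a typical point has the same property. So the expected number of positions $p\in(0,1]$ with $S_p|_{[0,r]}\in B$ is $e^r\PP(S|_{[0,r]}\in B)$. Adding the term for $x=0$ gives \eqref{eq:union}.

Let $N=e^\lambda$ and $\psi(t)=N(1-e^{-t/N})$. The variables $U_i=N^{-1}\psi\bigl(h(\frac{i-1}N,\frac iN)\bigr)$ are independent and uniform, and
\[
\Sigma_j=\frac1N\sum_{i=1}^j\psi\Bigl(h\Bigl(\frac{i-1}N,\frac jN\Bigr)\Bigr).
\]
Note that $t-t^2/(2N)\le\psi(t)\le\min\{t,N\}$, and that $h(y,x)$ decreases when the interval $(y,x]$ grows. For $x=j/N\le1$ we therefore get
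\begin{equation}\label{eq:coupleup}
\Sigma_j\le\int_0^x\psi(h(y,x))\,dy\le1+A_x(\lambda).
\end{equation}
Put $J_x=\int_{(0,\lambda]}e^{u-\lambda}\,dS_x(u)$. For every $x>0$ with $L_x(0)\le x$ we get in the same way
\begin{equation}\label{eq:couplelow}
\Sigma_{\lfloor Nx\rfloor}\ge\int_0^x\psi(h(y,x))\,dy-2\ge S_x(\lambda)-\tfrac12J_x-2.
\end{equation}

\paragraph{Step 2: Estimates for one path.}
Put
\[
c=4-\frac{3\log\lambda}{\lambda}\in[3,4],\qquad X_x(r)=S_x(r)-cr,\qquad\theta=1-\frac1{\sqrt c},\qquad I=(\sqrt c-1)^2.
\]
Then $2/5\le\theta\le1/2$, and $e^{\theta X(r)+Ir}$ is a martingale with mean $1$. Let $\Q$ be the path law obtained with this density. Under $\Q$ the process $X$ has the law of $\sqrt c\,\xi(\sqrt c\,\cdot)$, where $\xi$ is the centred process $S(t)-t$ under $\PP$.

For a centred non-lattice random walk $(\xi_k)$ with finite variance and $\xi_0=0$, it is known \cite[(2.8)]{Aid} that
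\[
\PP\bigl(\max_{j\le k}\xi_j\le y,\ y-\xi_k\in[z_1,z_2]\bigr)\le C(1+y)(1+z_2-z_1)(1+z_2)k^{-3/2}
\]
for $k\ge1$, $y\ge0$ and $0\le z_1\le z_2$, with $C$ depending only on the step distribution. We apply this to $\xi$ at integer times, conditionally on the last fractional increment. For $r,y\ge0$ and $z\in\R$ this gives
\begin{equation}\label{eq:ballotQ}
\Q\bigl(X\le y\text{ on }[0,r],\ y-X(r)\in[z,z+1]\bigr)\le C(1+y)(1+|z|)(1+r)^{-3/2}.
\end{equation}
Let $\pi_r(y,z)$ be the probability of the same event under $\PP$. For $y,z\ge0$ we obtain
\begin{equation}\label{eq:ballotP}
\pi_r(y,z)\le C(1+y)(1+z)e^{\theta(z-y)}w(r),\qquad w(r):=(1+r)^{-3/2}e^{-Ir}.
\end{equation}
Write $r_*=\min\{r,\lambda-r\}$. We have $(1-I)\lambda=\frac32\log\lambda+O(1)$. Together with the concavity of $\log(1+r)$ this yields, for $0\le r\le\lambda$,
\begin{equation}\label{eq:w}
w(r)\le Ce^{-r},\qquad w(\lambda)\ge C^{-1}e^{-\lambda},\qquad w(r)w(\lambda-r)\le Ce^{-\lambda}(1+r_*)^{-3/2}.
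\end{equation}

\paragraph{Step 3: The upper bound.}
Let $y\in\N_0$, and suppose that $X_x(\lambda)\ge y$ for some $x\in[0,1]$. Let $k$ maximize $X_x$ over $\{0,\dots,\lambda\}$, and put $v=\lfloor X_x(k)\rfloor\ge y$. Since $X_x$ decreases at speed at most $4$, we have $X_x\le v+5$ on $[0,\lambda]$. Put $f(k)=8\log(1+k_*)$. We distinguish two cases.

Suppose first that $v\ge y+f(k)$. For given $k$ and $v$, the behaviour of a single path up to time $k$ has probability at most $\pi_k(v+5,4)\le Ce^{-v/4}e^{-k}$. By \eqref{eq:union} with $r=k$, this case has total probability at most
\[
C\sum_{k=0}^\lambda\ \sum_{v\ge y+f(k)}e^{-v/4}\le Ce^{-y/4}\sum_{k=0}^\lambda(1+k_*)^{-2}\le Ce^{-y/4}.
\]

Now suppose that $y\le v<y+f(k)$. The increments after time $k$ stay below $5$ and end in $[y-v-1,0]$. For given $k$ and $v$, the behaviour of a single path up to time $\lambda$ has probability at most
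\[
\pi_k(v+5,4)\sum_{z=5}^{v-y+5}\pi_{\lambda-k}(5,z)\le C(1+v)(1+v-y)^2e^{-\theta y}e^{-\lambda}(1+k_*)^{-3/2}.
\]
By \eqref{eq:union} with $r=\lambda$, this case has total probability at most
\[
C(1+y)e^{-\theta y}\sum_{k=0}^\lambda(1+f(k))^4(1+k_*)^{-3/2}\le Ce^{-y/4}.
\]

Summing over $y$ gives $\E\sup_{x\in[0,1]}S_x(\lambda)\le4\lambda-3\log\lambda+C$ for all large integers $\lambda$. By monotonicity, $\E\sup_{x\in[0,1]}S_x(u)\le4u-3\log\lambda+C$ for all real $u\ge\lambda$. With $\lambda=\lceil\log n\rceil$, formulas \eqref{eq:A} and \eqref{eq:coupleup} now show that $K_n\le4\log n-3\log\log n+C$.

\paragraph{Step 4: The first moment for the lower bound.}
Consider the events
\[
H_x=\{X_x\le0\text{ on }[0,\lambda],\ X_x(\lambda)\ge-1\}.
\]
By \eqref{eq:ballotP} and \eqref{eq:w}, $\PP(H)\le Ce^{-\lambda}$. For a compound Poisson process with positive jumps, the ballot theorem of Tak\'acs \cite{Tak} states that
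\[
\PP\bigl(S(r)\le cr\text{ for all }r\le\lambda\,\big|\,S(\lambda)\bigr)=\Bigl(1-\frac{S(\lambda)}{c\lambda}\Bigr)^+.
\]
Combining this with the local limit theorem for $\xi$, we get
\[
\PP(H)\ge\frac{e^{-I\lambda}}{8\lambda}\,\Q\bigl(X(\lambda)\in[-1,-\tfrac12]\bigr)\ge C^{-1}w(\lambda)\ge C^{-1}e^{-\lambda}.
\]

Next we control the error terms in \eqref{eq:couplelow}. Since $\E(S(u)|H)\le4u$ for all $u$, formula \eqref{eq:A} with $r=0$ gives $\E(L(0)|H)\le4$. On $H$ we also have
\[
J\le\sum_{k=1}^\lambda e^{1-k}\bigl(4-X(\lambda-k)\bigr).
\]
Let $\zeta=X(\lambda)-X(\lambda-k)$. On $H$ we have $-X(\lambda-k)\in[\zeta,\zeta+1]$. Under $\Q$, the variable $\zeta$ is independent of the path up to time $\lambda-k$ and has second moment at most $Ck$. So \eqref{eq:ballotQ} gives
\[
\E\bigl(4-X(\lambda-k);H\bigr)\le Ce^{-I\lambda}\,k\,(1+\lambda-k)^{-3/2}.
\]
Summing over $k$ shows that $\E(J;H)\le Cw(\lambda)$, and hence $\E(J|H)\le C$. By Markov's inequality there is an absolute constant $b$ such that the events
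\[
H_x'=H_x\cap\{L_x(0)\le b,\ J_x\le b\}
\]
have probability at least $C^{-1}e^{-\lambda}$.

\paragraph{Step 5: The second moment.}
We claim that
\begin{equation}\label{eq:second}
\int_0^1\PP(H_0\cap H_x)\,dx\le Ce^{-2\lambda}.
\end{equation}
Let $(x_0,g)$ be the lowest point with position in $(0,x]$. The event $H_x\cap\{g\le1\}$ depends only on the points with position in $(0,x]$ and is thus independent of $H_0$. It contributes at most $\PP(H)^2$ to the integral. The event $\{g>e^\lambda\}$ contributes at most $\PP(H)\int_0^1\exp(-xe^\lambda)\,dx\le Ce^{-2\lambda}$.

It remains to treat $g=e^r$ with $0<r\le\lambda$. Here $h(y,x)=g$ for $0\le y<x_0$, and $h(y,x)=\min\{g,h(y,0)\}$ for $y<0$. Therefore
\[
S_x(r)=gx_0+A_0(r).
\]
We extend the integration to all $x>0$. Under $dx\otimes\PP$, the triple $(r,x_0,x-x_0)$ has the density
\[
e^{-r}\cdot ge^{-gx_0}\cdot ge^{-g(x-x_0)}.
\]
Given this triple, the points with position in $(x_0,x]$ form a Poisson process above height $g$. So for given $r$, the variable $gx_0$ is standard exponential and $x-x_0$ has the law of $L(r)$. Consequently $S_x(r+\cdot)-S_x(r)$ is a copy of $S$, independent of $x_0$ and of the process $S_0$.

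On $H_x$ we have $X_x(r)\le0$. Given such a value, the conditions of $H_x$ after time $r$ hold with probability $\pi_{\lambda-r}(-X_x(r),0)\le Ce^{r-\lambda}e^{X_x(r)/4}$. After integrating out $gx_0$, the remaining contribution is at most
\[
Ce^{-\lambda}\int_0^\lambda\E\bigl(e^{(A(r)-cr)/4};H\bigr)\,dr
\le Ce^{-\lambda}\int_0^\infty\min\{1,e^{\lambda-u}\}\,\E\bigl(e^{X(u)/4};H\bigr)\,du.
\]
Here we applied Jensen's inequality to $A(r)-c(r+1)=\int_r^\infty e^{r-u}X(u)\,du$.

For $u\le\lambda$, the Markov property together with \eqref{eq:ballotP} and \eqref{eq:w} gives
\[
\E\bigl(e^{X(u)/4};H\bigr)\le\sum_{z=0}^\infty e^{-z/4}\pi_u(0,z)\sup_{y\in[z,z+1]}\pi_{\lambda-u}(y,0)\le Ce^{-\lambda}(1+u_*)^{-3/2}.
\]
For $u>\lambda$ the left side is at most $\PP(H)$, because $\E e^{X(1)/4}=e^{1/3-c/4}\le1$. This proves \eqref{eq:second}.

\paragraph{Step 6: Conclusion.}
Let $\Lambda=\int_b^{b+1}1_{H_x'}\,dx$. By Step 4, $\E\Lambda\ge C^{-1}e^{-\lambda}$. By \eqref{eq:second} and stationarity, $\E\Lambda^2\le Ce^{-2\lambda}$. The Cauchy--Schwarz inequality gives $\PP(\Lambda>0)\ge p_0$ for an absolute constant $p_0>0$. By \eqref{eq:couplelow},
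\[
\PP\Bigl(\max_{j\le(b+1)e^\lambda}\Sigma_j\ge4\lambda-3\log\lambda-C\Bigr)\ge p_0.
\]

Finally let $n$ be large and $\lambda=\lfloor\log n\rfloor-k$, where $k_0\le k\le\frac12\log n$. If the absolute constant $k_0$ is large enough, then $U_1,\dots,U_{n-1}$ contains $k$ disjoint blocks of length $\lfloor(b+1)e^\lambda\rfloor$. The blocks are independent, and the sums formed within a block are lower bounds for the corresponding $\Sigma_j$. Hence
\[
\PP\Bigl(\max_{j<n}\Sigma_j<4\log n-3\log\log n-4k-C\Bigr)\le(1-p_0)^k.
\]
The maximum never falls short of $4\log n-3\log\log n$ by more than $4\log n$. Its expected shortfall is therefore at most
\[
C+4\sum_{k\ge k_0}(1-p_0)^k+4(1-p_0)^{\lfloor\frac12\log n\rfloor}\log n\le C.
\]
Thus $K_n\ge4\log n-3\log\log n-C$, and the proof is complete.

\end{document}
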